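# Conditional Aalen–Johansen estimation without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional Aalen–Johansen estimator predicts the future state of a jump process by smoothing over the value of a covariate at a landmark time. It is shown that the smoothness this requires often need not be assumed, provided the error is averaged over landmark times. The jump process may depend on the covariate process in any way, subject only to a bound $L$ on its expected number of transitions. The covariate processes that admit a uniformly consistent estimator are characterized, and the conditional Aalen–Johansen estimator is uniformly consistent for all of them. The duration in the current state is not among them. For Brownian covariates, and for fractional Brownian covariates with Hurst index $H$, in dimension $d$, the minimax rate is $(L^{Hd}/n)^{1/(2+2Hd)}$. For a scalar covariate with random intercept and slope it is $n^{-1/4}$, under a stronger moment condition. These rates are attained without pooling across landmark times.

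## 1. Introduction

Multi-state models are used in medicine and insurance to predict the future state of an individual from current information. The estimator of Aalen and Johansen (1978) was designed for Markov processes, but it remains valid for occupation probabilities without the Markov property (Datta and Satten, 2001; Overgaard, 2019). Transition probabilities can then be obtained by landmarking, which restricts the sample to individuals who share a given status at a given time (van Houwelingen, 2007; Putter and Spitoni, 2018).

Bladt and Furrer (2023) combined landmarking with kernel weights, extending the survival estimator of Beran (1981) and Dabrowska (1989). Their conditional Aalen–Johansen estimator accepts continuous internal covariates, the leading example being the duration at the landmark time. Its convergence rate rests on differentiability in the covariate, their Assumption 4. At a prescribed landmark time some such assumption is unavoidable, since regression functions cannot otherwise be estimated at any rate (Devroye, 1982; compare Stone, 1982).

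Other approaches impose structure on the outcome as well. Nielsen and Linton (1995) take the hazard to be a smooth function of time and the current covariate value. Nielsen (2000) and Bagkavos et al. (2025) obtain parametric rates under Markov-type or time-homogeneity conditions. Sandqvist (2026) pools landmark times through boosted trees. Bladt and Lemvig (2026) replace the kernel by a forest, with theory for covariates taking finitely many values.

This paper asks whether smoothness has to be assumed when the covariate is the current value of a process. The regression problems at different landmark times then concern the same individuals and the same outcome, so they cannot be chosen independently of each other. Any one of them can be arbitrarily hard, and the question is whether many can be hard at once. To our knowledge, it has not been posed before.

The main contributions are as follows.

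- We give a necessary and sufficient condition on the covariate process for consistency to be attainable uniformly over all jump processes with a bounded expected number of transitions. Whenever it is attainable, the conditional Aalen–Johansen estimator attains it.
- We show that standard covariate processes force a definite amount of smoothness, with a constant proportional to the square root of the expected number of transitions. A moment condition on the counting process thus replaces the smoothness condition.
- We prove that the resulting rates are optimal, in both the sample size and the number of transitions.

No model for the transitions is used. Intensities need not exist, and the jump process may depend on the entire covariate path.

The underlying effect is known in analysis, as velocity averaging for kinetic equations (Golse et al., 1988) and as regularization by noise for integrals along irregular paths (Catellier and Gubinelli, 2016). We use it in dual form. The added difficulty is that landmarking also conditions on the current state, which changes at times that need not be stopping times. We handle this with a martingale jump-counting argument and, for random slopes, with a theorem of Lacey and Li (2006).

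Section 2 introduces the setting and the estimator. Section 3 treats uniform consistency, and Section 4 treats smoothness and rates. The proofs are collected in Appendices A to D.

## 2. Setting and estimator

We first specify the model and the risk, and then recall the estimator.

### 2.1. Setting

Let $Z$ be a càdlàg process on a state space $\mathcal Z$ with $2\le J<\infty$ elements. Landmark times range over $[0,1]$, the prediction horizon is $\theta>1$, and $N$ denotes the number of jumps of $Z$ in $(0,\theta]$.

The covariate $X=(X_s)_{0\le s\le1}$ is a càdlàg process in $\mathbb R^d$. If it ceases to exist upon absorption, any continuation may be used, since the estimator will not depend on it. Both processes are observed up to a censoring time $R$. The following is assumed throughout.

**Assumption 1.** The variable $R$ is independent of $(Z,X)$, and $G(t)=\mathbb P(R>t)$ satisfies $G(\theta)>0$.

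The target is the vector $p(s,i,x)$ with entries
$$
p_j(s,i,x)=\mathbb P(Z_\theta=j\mid Z_s=i,\,X_s=x).
$$
Write $|\cdot|$ for the $\ell^1$-norm. An estimator $\hat p$ is based on $n$ i.i.d. censored observations and takes values in the probability vectors. Its risk at landmark time $s$ and its integrated risk are
$$
r_s(\hat p)=\mathbb E\big|\hat p(s,Z_s,X_s)-p(s,Z_s,X_s)\big|,\qquad \mathcal R(\hat p)=\int_0^1r_s(\hat p)\,ds,
$$
where $(Z,X)$ is a new individual, independent of the sample.

Fix the laws of $X$ and $R$. For $L\ge1$, the model $\mathcal M(L)$ consists of *all* joint laws of $(Z,X)$ with the given law of $X$ and with $\mathbb E[N]\le L$. Constants $c,C>0$ may depend on $J$, the kernel, and the laws of $X$ and $R$. They never depend on $n$, $L$, the bandwidth, or the member of $\mathcal M(L)$.

### 2.2. Estimator

Let $K$ be a bounded function on $\mathbb R^d$ with bounded support, and put $K_a=a^{-d}K(\cdot/a)$ for $0<a\le1$. Suppose first that $K\ge0$. Given $(s,i,x)$, individual $\ell$ receives the weight
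$$
v^\ell=n^{-1}K_a(x-X^\ell_s)\mathbf 1\{Z_s^\ell=i\}.
$$
For $t\ge s$ and $j\ne k$, let
$$
\begin{aligned}
\mathbb I_j(t)&=\sum_\ell v^\ell\,\mathbf 1\{Z^\ell_t=j,\ t<R^\ell\},\\
\mathbb N_{jk}(t)&=\sum_\ell v^\ell\,\#\{u\in(s,t]:u\le R^\ell,\ Z^\ell_{u-}=j,\ Z^\ell_u=k\}.
\end{aligned}
$$
The conditional Nelson–Aalen matrix $\hat\Lambda$ has off-diagonal increments $\Delta\mathbb N_{jk}(t)/\mathbb I_j(t-)$, with $0/0=0$, and zero row sums. Set
$$
\mathbb F[K]=\mathbb I(s)\prod_{s<t\le\theta}\big(\mathrm{Id}+\Delta\hat\Lambda(t)\big).
$$
For a vector $y$ with positive part $y^+$, let $\mathrm n(y)=y^+/|y^+|$. If $y^+=0$, let $\mathrm n(y)$ be the unit mass at $i$.

**Definition 2.1.** For a kernel $K=K^+-K^-$ with $\int K=1$, the *conditional Aalen–Johansen estimator* is
$$
\hat p^{(n)}(s,i,x)=\mathrm n\big(\mathbb F[K^+]-\mathbb F[K^-]\big).
$$

For $K\ge0$, this is the unperturbed estimator of Bladt and Furrer (2023), started at time $s$ with covariate $(Z_s,X_s)$. Signed kernels will be needed only for very rough covariates. Treating their two parts separately keeps all factors in the products stochastic.

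## 3. Uniform consistency

Uniformity in this section is over the model. We give the characterization first and then turn to criteria that are easy to check.

### 3.1. Result

Let $\mu(ds,dx)=\mathbb P(X_s\in dx)\,ds$. Define $T:L^2(\sigma(X))\to L^2(\mu)$ by
$$
TY(s,x)=\mathbb E[Y\mid X_s=x].
$$
This is a contraction, with adjoint $T^*u=\int_0^1u(s,X_s)\,ds$.

**Definition 3.1.** The process $X$ is *regularizing* if $\{TY:|Y|\le1\}$ is relatively compact in $L^2(\mu)$.

By weak compactness, it is equivalent that $\|TY_k\|\to0$ whenever $|Y_k|\le1$ and $Y_k\to0$ weakly.

**Theorem 3.2 (Uniform consistency).** *Let $L\ge1$, and let $K$ be non-negative and bounded away from zero near the origin. For every covariate process $X$, the following are equivalent.*

*(a) Some sequence of estimators satisfies $\sup_{\mathcal M(L)}\mathcal R\to0$.*

*(b) The process $X$ is regularizing.*

*(c) It holds that $\sup_{\mathcal M(L)}\mathcal R(\hat p^{(n)})\to0$ whenever $a_n\to0$ and $na_n^d\to\infty$.*

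*If (b) fails, the minimax risk stays bounded away from zero even when the joint law of $(Z,X)$ on $[0,1]$ is prescribed arbitrarily and $Z$ makes at most one further jump.*

The last statement covers covariates that are defined as functions of the past of $Z$.

### 3.2. Criteria

**Proposition 3.3.**

*(i) Suppose that, for almost all $(s,r)$, the law of $(X_s,X_r)$ is absolutely continuous with respect to the product of its marginals. Then $X$ is regularizing.*

*(ii) Let $E\in\sigma(X)$ have positive probability, and let $V$ be a real $\sigma(X)$-measurable variable whose law given $E$ has no atoms. Suppose that $V$ agrees on $E$ with a function of $X_s$, for each $s$ in a set of positive measure. Then $X$ is not regularizing.*

*(iii) A Gaussian process $X$ is regularizing if and only if no non-degenerate random variable is an affine function of $X_s$ for all $s$ in a set of positive measure.*

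Part (i) includes discrete covariates, and every covariate for which $(X_s,X_r)$ has a Lebesgue density. Part (ii) says that a conserved quantity is an obstruction.

**Example.** Let $U_s$ be the duration in the current state. Suppose that the jump times of $Z$ have continuous distributions and that a jump before time $1$ has positive probability. For some $s_0<s_1$, the event of a jump in $(0,s_0]$ and none in $(s_0,s_1]$ then has positive probability. On this event, the entry time $s-U_s$ is constant over $[s_0,s_1]$. Hence no covariate vector containing the duration is regularizing, and some restriction such as Assumption 4 of Bladt and Furrer (2023) is indispensable in their leading example.

**Example.** Let $X_s=X_0+sV$ be scalar, with $X_0$ continuously distributed. If the slope $V$ is a constant, as for age, then $X$ is not regularizing. If $(X_0,V)$ has a density, as in a linear mixed model, then it is.

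## 4. Rates of convergence

We now quantify the regularizing effect. Subsection 4.1 lists the conditions, none of which involves $Z$. Subsection 4.2 establishes smoothness, and Subsection 4.3 gives the minimax rates.

### 4.1. Preliminaries

Fix $H>0$ and an integer $\nu>1/(2H)$. Informally, $X$ moves a distance $t^H$ in time $t$. The next assumption is in force for all upper bounds.

**Assumption 2 (Marginals and kernel).** Each $X_s$ has a Lebesgue density $g_s$, and $\sup_s\mathbb E|X_s|^\kappa<\infty$ for some $\kappa>d$. Moreover, $\int u^\alpha K(u)\,du=0$ for $0<|\alpha|<\nu$.

A symmetric non-negative kernel is thus admissible, with $\nu=2$, whenever $H>1/4$. The remaining assumptions are invoked as needed.

**Assumption 3 (Pairs).** For $s<r$, the pair $(X_s,X_r)$ has a density $g_{s,r}(x,y)$ with
$$
\|\partial_x^\alpha\partial_y^\beta g_{s,r}\|_1\le C(r-s)^{-2\nu H},\qquad|\alpha|=|\beta|=\nu .
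$$

**Assumption 4 (Local nondeterminism).** The process $X$ is adapted to a filtration $(\mathcal F_s)$ such that, for $s<r$, the law of $X_r$ given $\mathcal F_s$ has a density whose derivatives of order $\nu$ have $L^1$-norm at most $C(r-s)^{-\nu H}$.

**Assumption 5 (Brownian covariate).** It holds that $H=1/2$ and $X=W+D$. Here $W$ is a standard Brownian motion in some filtration, and $D$ is càdlàg and adapted, with integrable total variation.

**Assumption 6 (Random slope).** It holds that $d=H=1$ and $X_s=X_0+sV$, where $(X_0,V)$ has a density bounded by $C(1+|z|)^{-4}$, $z\in\mathbb R^2$.

Assumption 4 is a variant of the notion of Berman (1973). Assumption 5 allows the drift and the jumps of the covariate to be driven by $Z$.

**Example.** A Gaussian process satisfies Assumption 3 if the covariance matrix of $(X_s,X_r)$ has smallest eigenvalue at least $c(r-s)^{2H}$. This covers non-degenerate Gaussian intercepts and slopes in any dimension, with $H=1$.

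Next, let $X$ be fractional Brownian motion with Hurst index $H\in(0,1)$ and an independent non-degenerate Gaussian initial value. Its moving average representation gives $\operatorname{Cov}(X_r\mid\mathcal F_s)\ge c(r-s)^{2H}\mathrm{Id}$, which implies Assumption 4. The standard deviation of $u\cdot X_s+v\cdot X_r$ is at least $c|v|(r-s)^H$ and also at least $c|u|-C|v|$. Hence Assumption 3 holds as well.

### 4.2. Automatic smoothness

Let $f(s,i,x)$ be the vector with entries
$$
f_j(s,i,x)=\mathbb P(Z_s=i,\ Z_\theta=j\mid X_s=x)\,g_s(x).
$$
Bladt and Furrer (2023) impose differentiability on products of this type. We measure their smoothness by
$$
b_s(a)=\sum_i\int\big|f(s,i,x)-K_a*f(s,i,x)\big|\,dx,\qquad B(a)=\int_0^1b_s(a)\,ds,
$$
where the convolution acts on $x$.

**Theorem 4.1 (Automatic smoothness).** *The following bounds hold for every law in $\mathcal M(L)$ and every $0<a\le1$.*

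*(i) Under Assumption 3,*
$$
B(a)\le C\sqrt L\,a^{1/(2H)}\log(e/a).
$$

*(ii) Under Assumptions 3 and 4, or under Assumption 5,*
$$
B(a)\le C\sqrt L\,a^{1/(2H)}.
$$

*(iii) Under Assumption 6, for every $q>2$,*
$$
B(a)\le C_q\,\mathbb E[(1+N)^q]^{1/q}\,a^{1/2}.
$$

In this averaged sense, $f$ has $1/(2H)$ derivatives whatever the jump process. Rougher covariate paths produce more smoothness.

### 4.3. Minimax rates

Put
$$
\rho(n,L)=\big(L^{Hd}/n\big)^{1/(2+2Hd)}.
$$

**Theorem 4.2 (Upper bound).** *For every $s$,*
$$
r_s(\hat p^{(n)})\le2b_s(a)+C(na^d)^{-1/2}.\tag{1}
$$
*In case (ii) of Theorem 4.1, the bandwidth $a_n=(nL)^{-H/(1+Hd)}$ gives*
$$
\sup_{\mathcal M(L)}\mathcal R(\hat p^{(n)})\le C\rho(n,L).
$$
*In case (i), the same holds with an additional factor $\log(enL)$. In case (iii), the bandwidth $a_n=n^{-1/2}$ gives $\mathcal R(\hat p^{(n)})\le C_q\,\mathbb E[(1+N)^q]^{1/q}n^{-1/4}$.*

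**Theorem 4.3 (Lower bound).** *Suppose that the $X_s$ have densities bounded by $C_0$ and that*
$$
\mathbb P\big(|X_r-X_s|\le C_0(r-s)^H\big)\ge\tfrac12,\qquad s<r.\tag{2}
$$
*Then, for all $n,L\ge1$,*
$$
\inf_{\hat p}\ \sup_{\mathcal M(L)}\mathcal R(\hat p)\ge c\min\{1,\rho(n,L)\}.
$$
*The bound holds already for two-state processes with $N\le L$, and for estimators that know the law of $X$ and see uncensored data.*

These hypotheses hold in the Gaussian examples above and under Assumption 6. For fractional Brownian covariates, the minimax risk is therefore of exact order $\min\{1,\rho(n,L)\}$. In particular, the bound on $\mathbb E[N]$ cannot be dropped, and pooling across landmark times can improve the worst-case risk only by a constant factor.

For Brownian motion and fixed $L$, the rate is $n^{-1/(d+2)}$, as for Lipschitz regression. For a scalar random slope with $\mathbb E[N^q]$ bounded, the exact rate is $n^{-1/4}$.

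Each fixed process also enjoys nearly the same rate at individual landmark times.

**Corollary 4.4.** *Suppose that Assumption 3 or 5 holds, and let $a_n$ be the largest integer power of $2$ not exceeding $n^{-H/(1+Hd)}$. For every jump process with $\mathbb E[N]<\infty$ and almost every $s$,*
$$
r_s(\hat p^{(n)})=O\big(n^{-1/(2+2Hd)}\log^3n\big).
$$

**Remark 4.5.** We do not know whether the logarithm is needed under Assumption 3 alone. Our bounds concern a fixed horizon, and Assumption 1 is stronger than conditional independence given a single covariate value. Uniformity in the horizon and covariate-dependent censoring are not treated.

## Appendix A: The stochastic error

For a non-negative vector $f\ne0$ and any vector $y$,
$$
|f|\,|\mathrm n(y)-\mathrm n(f)|\le\big||f|-|y^+|\big|+|y^+-f|\le2|y-f|.\tag{3}
$$

The next lemma is an auxiliary bound that does not depend on the law of $Z$. Its proof compares the estimator with an inverse probability of censoring weighted average. An exact identity between estimators of these two types is given by Mao (2026).

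**Lemma A.1.** *Let $K\ge0$, and put $h_j=\mathbb E[K_a(x-X_s)\mathbf 1\{Z_s=i,Z_\theta=j\}]$. Then*
$$
\mathbb E\big|\mathbb F[K]/G(s)-h\big|\le C\sqrt{|h|/(na^d)}.
$$

*Proof.* The weights are at most $\bar v=\|K\|_\infty/(na^d)$. Condition on all uncensored paths, and let $s=t_0<\dots<t_M=\theta$ include all jump times of the $Z^\ell$ in $(s,\theta]$.

Let $E_0^\ell=\{R^\ell>s\}$ and $E_m^\ell=\{R^\ell\ge t_m\}$ for $m\ge1$, and write $\gamma_m=\mathbb P(E^\ell_m)$. Define
$$
q^m_j=\frac1{\gamma_m}\sum_\ell v^\ell\mathbf 1_{E_m^\ell}\mathbf 1\{Z^\ell_{t_m}=j\},\qquad
\tilde q^m_j=\frac1{\gamma_m}\sum_\ell v^\ell\mathbf 1_{E_m^\ell}\mathbf 1\{Z^\ell_{t_{m-1}}=j\}.
$$
The matrix $P_m=\mathrm{Id}+\Delta\hat\Lambda(t_m)$ is stochastic, and $q^m=\tilde q^mP_m$. Put $\pi^0=q^0$ and $\pi^m=\pi^{m-1}P_m$, so that $\pi^M=\mathbb F[K]/G(s)$.

Let $\Phi(\pi,q)=\sum_j(\pi_j-q_j)^2/(\pi_j+q_j)$. By Cauchy–Schwarz, $\Phi$ does not increase when both arguments are multiplied by the same stochastic matrix. Thus $\Phi(\pi^m,q^m)\le\Phi(\pi^{m-1},\tilde q^m)$.

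Condition also on the events $E^\ell_0,\dots,E^\ell_{m-1}$ for all $\ell$. Then $\pi=\pi_j^{m-1}$ and $q=q_j^{m-1}$ are fixed. The variable $\tilde q=\tilde q^m_j$ has mean $q$ and variance at most $\bar vq(\gamma_m^{-1}-\gamma_{m-1}^{-1})$. Note that
$$
\frac{(\pi-q)^2}{\pi+q}=q-3\pi+\frac{4\pi^2}{\pi+q}.
$$
Replacing $q$ by $\tilde q$ leaves the expectation of this expression unchanged if $\pi=0$. Otherwise it increases the expectation by
$$
4\pi^2\,\mathbb E\frac{(\tilde q-q)^2}{(\pi+q)^2(\pi+\tilde q)}
\le\frac{4\pi q}{(\pi+q)^2}\,\bar v(\gamma_m^{-1}-\gamma_{m-1}^{-1})
\le\bar v(\gamma_m^{-1}-\gamma_{m-1}^{-1}).
$$
Summing over $j$ and $m$ gives $\mathbb E\,\Phi(\pi^M,q^M)\le J\bar v/G(\theta)$.

Now remove the conditioning. Since $\mathbb E|\pi^M|=\mathbb E|q^M|=|h|$, Cauchy–Schwarz yields
$$
\mathbb E|\pi^M-q^M|\le\{2J\bar v|h|/G(\theta)\}^{1/2}.
$$
Finally, $q^M_j$ is a sum of i.i.d. terms, with mean $h_j$ and variance at most $\bar vh_j/G(\theta)$. Hence $\mathbb E|q^M-h|\le\{J\bar v|h|/G(\theta)\}^{1/2}$. ∎

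In the remaining appendices we write, for fixed $i$ and $j$,
$$
Y_s=\mathbf 1\{Z_s=i,\ Z_\theta=j\},\qquad Y^{(m)}_s=Y_{2^{-m}\lfloor2^ms\rfloor}.
$$
These processes differ only on dyadic intervals that contain a jump of $Z$, so
$$
\mathbb E\int_0^1|Y_s-Y_s^{(m)}|\,ds\le L2^{-m}.\tag{4}
$$

## Appendix B: Proofs of consistency

**Proof of Theorem 3.2.** Clearly (c) implies (a).

*(b) implies (c).* Let $\mu_{s,i}=\mathbb P(Z_s=i,X_s\in\cdot)$, and let $h=h(x)$ be as in Lemma A.1. Then $\mathrm n(h)=\mathcal Ap$, where
$$
\mathcal Au(x)=|h(x)|^{-1}\int K_a(x-y)u(y)\,\mu_{s,i}(dy).
$$

We use the covering argument of Devroye and Wagner (1980). Partition $\mathbb R^d$ into cubes $Q$ whose side is a small multiple of $a$, so that $a^d|h(x)|\ge c\,\mu_{s,i}(Q)$ for $x\in Q$. The support of $K_a(\cdot-y)$ meets a bounded number of cubes. Therefore
$$
\int K_a(x-y)\,|h(x)|^{-1}\mu_{s,i}(dx)\le C,
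$$
and $\mathcal A$ has norm at most $C$ on $L^1(\mu_{s,i})$.

By (3) and Lemma A.1, for any fixed ball $O$,
$$
\int_O\mathbb E|\hat p^{(n)}-\mathcal Ap|\,d\mu_{s,i}
\le C\sum_{Q\cap O\ne\emptyset}\sqrt{\mu_{s,i}(Q)/n}\le C_O(na^d)^{-1/2}.
$$
After integration over $s$, the complement of $O$ contributes at most $2\mu([0,1]\times O^c)$. The stochastic error thus vanishes uniformly over the model.

For the bias, let $w_j(s,x)=\mathbb E[Y_s\mid X_s=x]$, so that $p=\mathrm n(w)$ and $\mu_{s,i}(dx)\,ds=|w|\,d\mu$. On each dyadic interval of length $2^{-m}$, the function $\mathbb E[Y_s^{(m)}\mid X_s=x]$ agrees with a member of the relatively compact set in Definition 3.1. By (4), the functions $w_j$ arising in $\mathcal M(L)$ therefore form a totally bounded subset of $L^1(\mu)$.

Given $\varepsilon>0$, choose a finite $\varepsilon$-net of non-negative continuous functions with compact support. Let $u_j$ be a member within $\varepsilon$ of $w_j$, and let $\bar p=\mathrm n((u_j+\varepsilon)_j)$. Then $\bar p$ belongs to a fixed finite family of uniformly continuous functions, and (3) gives $\int|\bar p-p|\,|w|\,d\mu\le4J\varepsilon$. Consequently,
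$$
\int|\mathcal Ap-p|\,|w|\,d\mu\le C\varepsilon+\int|\mathcal A\bar p-\bar p|\,|w|\,d\mu .
$$
The last term tends to zero with $a$, uniformly over the model. This proves (c).

*(a) implies (b).* Suppose that $X$ is not regularizing. There are then $\delta\in(0,1]$ and a weakly null sequence $(\xi_k)$ with $|\xi_k|\le1$ and $\|T\xi_k\|\ge\delta$. Passing to a subsequence, we may assume that $|\mathbb E[\xi_k\xi_l]|\le2^{-k-l}$ for $k\ne l$. It follows that
$$
\Big\|\sum_kc_kT\xi_k\Big\|^2\le2\sum_kc_k^2.\tag{5}
$$

Fix any joint law of $(Z,X)$ on $[0,1]$. Taking $Z$ constant there keeps the following construction in $\mathcal M(1)$. Label two states $\pm1$. For independent uniform signs $\sigma_1,\dots,\sigma_M$, put
$$
S=M^{-1/2}\sum_{k\le M}\sigma_k\xi_k,\qquad\Gamma=\tfrac12\sin(\delta S).
$$
Under the law indexed by $\sigma$, let $Z$ be constant on $[1,\theta)$, and let $Z_\theta\in\{\pm1\}$ have conditional mean $\Gamma$ given the past.

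Set $\eta_\sigma=p_1-p_{-1}=\mathbb E[\Gamma\mid Z_s,X_s]$ and $\hat\eta=\hat p_1-\hat p_{-1}$. Inner products refer to the law of $(s,Z_s,X_s)$ with $s$ uniform, which does not depend on $\sigma$. Expectations now include the average over $\sigma$.

We have $\delta^2\le\mathbb E\|TS\|^2\le1$ and $\mathbb E[S^6]\le15$. Also $|\Gamma-\delta S/2|\le\delta^3|S|^3/12$. Hence
$$
\mathbb E\langle\eta_\sigma,TS\rangle=\mathbb E\langle T\Gamma,TS\rangle\ge\frac{\delta^3}2-\frac{\sqrt{15}}{12}\delta^3\ge\frac{\delta^3}6 .
$$

For two laws on $\{\pm1\}$ with means $y,y'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence satisfies
$$
\mathrm{KL}\le\chi^2\le\tfrac43(y-y')^2.\tag{6}
$$
Flipping $\sigma_k$ changes $\Gamma$ by at most $M^{-1/2}$. By Pinsker's inequality, it changes the law of the sample by at most $(n/M)^{1/2}$ in total variation. The posterior mean $\bar\sigma_k$ of $\sigma_k$ therefore satisfies $\mathbb E[\bar\sigma_k^2]\le\mathbb E|\bar\sigma_k|\le(n/M)^{1/2}$.

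By (5), $\sum_k\langle\hat\eta,T\xi_k\rangle^2\le2$. Cauchy–Schwarz then gives
$$
\mathbb E\langle\hat\eta,TS\rangle=M^{-1/2}\sum_k\mathbb E\big[\bar\sigma_k\langle\hat\eta,T\xi_k\rangle\big]\le\sqrt2\,(n/M)^{1/4}.
$$
Choose $M$ so large that this is at most $\delta^3/12$. Then $\mathbb E\langle\eta_\sigma-\hat\eta,TS\rangle\ge\delta^3/12$, and so $\mathbb E\|\eta_\sigma-\hat\eta\|^2\ge\delta^6/144$.

Since $(\eta_\sigma-\hat\eta)^2\le2|p-\hat p|$, the risk averaged over $\sigma$ is at least $\delta^6/288$, for every $n$ and every estimator. This also proves the last statement of the theorem. ∎

**Proof of Proposition 3.3.** (i) Let $|\xi_k|\le1$ with $\xi_k\to0$ weakly, and put $u_k=T\xi_k$. The measure $\mathbb P(X_s\in dx,X_r\in dy)\,ds\,dr$ has a density $\phi$ with respect to $\mu\otimes\mu$. Hence
$$
\|u_k\|^4=\mathbb E[\xi_k\,T^*u_k]^2\le\mathbb E[(T^*u_k)^2]=\int(u_k\otimes u_k)\,\phi\,d(\mu\otimes\mu).
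$$
The functions $u_k$ are bounded by one and weakly null. Approximating $\phi$ in $L^1$ by finite sums of products shows that the right-hand side tends to zero.

(ii) There are $\pm1$-valued functions $e_k$ such that the variables $e_k(V)$ are orthonormal under $\mathbb P(\cdot\mid E)$. The variables $\xi_k=e_k(V)\mathbf 1_E$ are bounded and orthogonal, hence weakly null. For $s$ in the given set, $|\mathbb E[\xi_k\mid X_s]|=\mathbb P(E\mid X_s)$. Thus $\|T\xi_k\|$ is bounded away from zero.

(iii) Necessity follows from (ii). For sufficiency, center $X$. Let $\mathcal H_s$ be the linear span of the coordinates of $X_s$, with orthogonal projection $\Pi_s$.

Each fixed non-zero variable lies outside $\mathcal H_s$ for almost every $s$. Intersecting a non-trivial finite-dimensional subspace with $\mathcal H_s$ therefore lowers its dimension for almost every $s$. By Fubini's theorem, $\mathcal H_{s_0}\cap\dots\cap\mathcal H_{s_d}=\{0\}$ for almost all $(s_0,\dots,s_d)$. Since the projections have finite rank, it follows that $\|\Pi_{s_0}\cdots\Pi_{s_d}\|<1$ almost everywhere.

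Conditional expectation given $X_s$ acts on the $k$th Wiener chaos as $\Pi_s^{\otimes k}$ (Janson, 1997, Chapter 4). Hence $T^*T$ is the direct sum of the positive operators $S_k=\int_0^1\Pi_s^{\otimes k}\,ds$. Each has trace at most $d^k$ and is thus compact. By dominated convergence,
$$
\|S_k\|^{d+1}=\|S_k^{d+1}\|\le\int\|\Pi_{s_0}\cdots\Pi_{s_d}\|^k\,ds_0\cdots ds_d\to0 .
$$
So $T^*T$ is compact, and therefore so is $T$. ∎

## Appendix C: Proofs of smoothness

Fix $i$ and $j$. Let $\varphi$ be a smooth function on $[0,1]\times\mathbb R^d$ with compact support and $|\varphi|\le1$. Put
$$
\psi(s,x)=\varphi(s,x)-\int K(u)\varphi(s,x+au)\,du,\qquad A_t=\int_0^t\psi(s,X_s)\,ds .
$$
Fubini's theorem gives
$$
\int_0^1\!\!\int\varphi\,(f_j-K_a*f_j)\,dx\,ds=\mathbb E\int_0^1Y_s\,dA_s.\tag{7}
$$
To bound $B(a)$, it suffices to bound (7) uniformly in $\varphi$.

Write $\tau=a^{1/H}$. For $1\le k\le\nu$, Taylor's formula with integral remainder yields
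$$
\|g-K_a*g\|_1\le Ca^k\sum_{|\alpha|=k}\|\partial^\alpha g\|_1.\tag{8}
$$

**Proof of Theorem 4.1(i).** Applying (8) to both arguments of $g_{s,r}$, we obtain
$$
\big|\mathbb E[\psi(s,X_s)\psi(r,X_r)]\big|\le C\min\big\{1,(\tau/|r-s|)^{2\nu H}\big\}.
$$
Since $2\nu H>1$, integration gives
$$
\mathbb E[(A_v-A_u)^2]\le C\tau(v-u),\qquad u<v.\tag{9}
$$

We proceed as in the Rademacher–Menshov inequality. On each dyadic interval of length $2^{-m-1}$, the difference $Y^{(m+1)}-Y^{(m)}$ is constant, with value in $\{0,\pm1\}$. It is non-zero on at most $N$ of these intervals. By Cauchy–Schwarz and (9),
$$
\Big|\mathbb E\int_0^1(Y^{(m+1)}-Y^{(m)})\,dA\Big|\le C\sqrt{L\tau}.
$$
Also $|\mathbb E[Y_0A_1]|\le C\sqrt\tau$.

Sum over the levels up to the first $m$ with $2^{-m}\le\tau$, and use (4) for the remainder. This bounds (7) by $C\sqrt{L\tau}\log(e/\tau)+CL\tau$, which proves the claim if $L\tau\le1$. Otherwise the claim follows from $B(a)\le1+\|K\|_1$. ∎

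The logarithm is removed by the next lemma. Its stopping argument is the usual one behind martingale jump inequalities; see Pisier and Xu (1988). We write $\mathrm{TV}$ for total variation along the grid.

**Lemma C.1.** *Suppose that, on a finite grid from $u$ to $v$,*
$$
A_t-A_u=M_t+\Xi_t+\epsilon_t,
$$
*where $M$ is a martingale, $\mathbb E[M_v^2]\le\lambda^2$ and $|\epsilon_t|\le\lambda$. Let $\tilde Y$ be any $\{0,1\}$-valued process, not necessarily adapted, that is constant between grid points and changes value $\tilde N$ times. Then*
$$
\mathbb E\Big|\int_u^v\tilde Y\,dA\Big|\le\lambda\big(5+4\,\mathbb E[\tilde N]\big)+\mathbb E[\mathrm{TV}(\Xi)].
$$

*Proof.* Let $\bar M$ start at $M_u$, and reset it to the current value of $M$ whenever the two differ by more than $\lambda$. The jumps of $\bar M$ exceed $\lambda$ in size, and they are increments of $M$ between successive stopping times. By orthogonality of such increments,
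$$
\mathbb E[\mathrm{TV}(\bar M)]\le\lambda^{-1}\mathbb E[M_v^2]\le\lambda .
$$
Moreover, $|A_t-A_u-\bar M_t-\Xi_t|\le2\lambda$. The integral is a sum of at most $\tilde N+1$ increments of $A$ over non-overlapping intervals. Its modulus is thus at most $\mathrm{TV}(\bar M)+\mathrm{TV}(\Xi)+4\lambda(\tilde N+1)$. ∎

**Proof of Theorem 4.1(ii).** By drawing $Z$ from its conditional law given $X$, we may realize it on an extension of the filtered space in Assumption 4 or 5.

Divide $[0,1]$ into dyadic blocks of length $\delta$, where $1/L\le\delta<2/L$. We shall verify the hypothesis of Lemma C.1 on each block $[u,v]$, for every grid, with $\lambda=C\sqrt{\tau\delta}$. The terms $\mathbb E[\mathrm{TV}(\Xi)]$ will sum to at most $C\sqrt\tau$ over the blocks.

Granting this, apply the lemma to $Y^{(m)}$, sum over the blocks, and let $m\to\infty$. This bounds (7) by
$$
C\sqrt{\tau\delta}\,(\delta^{-1}+L)+C\sqrt\tau\le C\sqrt{L\tau},
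$$
as required.

*Under Assumptions 3 and 4.* Following Gordin (1969), take
$$
M_t=\mathbb E[A_v-A_u\mid\mathcal F_t],\qquad\Xi=0,\qquad\epsilon_t=-\mathbb E[A_v-A_t\mid\mathcal F_t].
$$
Then $\mathbb E[M_v^2]\le C\tau\delta$ by (9). By (8), and since $\nu H>1/2$,
$$
\big|\mathbb E[\psi(r,X_r)\mid\mathcal F_t]\big|\le C\min\{1,(\tau/(r-t))^{\nu H}\}\le C\sqrt{\tau/(r-t)} .
$$
Integration over $r$ gives $|\epsilon_t|\le C\sqrt{\tau\delta}$.

*Under Assumption 5.* Here $\tau=a^2$ and $\nu\ge2$. We use the Itô–Tanaka device of Flandoli, Gubinelli and Priola (2010). Let $(\mathcal P_t)$ be the heat semigroup, and define
$$
w(t,\cdot)=\int_t^v\mathcal P_{r-t}\psi(r,\cdot)\,dr .
$$
This function is smooth and solves $\partial_tw+\frac12\Delta w=-\psi$. Applying (8) to the heat kernel and its gradient gives
$$
\|\mathcal P_t\psi(r,\cdot)\|_\infty\le Cat^{-1/2},\qquad
\|\nabla\mathcal P_t\psi(r,\cdot)\|_\infty\le C\min\{t^{-1/2},a^2t^{-3/2}\}.
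$$
Hence $|w|\le Ca\sqrt\delta$ and $|\nabla w|\le Ca$ on the block.

Itô's formula yields the required decomposition, with
$$
M_t=\int_u^t\nabla w(r,X_{r-})\,dW_r,\qquad\epsilon_t=w(u,X_u)-w(t,X_t).
$$
The process $\Xi$ consists of the integral of $\nabla w$ against the continuous part of $D$, together with the jumps of $w(r,X_r)$. Thus $\mathbb E[M_v^2]\le Ca^2\delta$, and $\mathrm{TV}(\Xi)$ is at most $Ca$ times the variation of $D$ on $(u,v]$. ∎

For the last part, let $\mathsf H_e$ be the Fourier multiplier on $\mathbb R^2$ with symbol $\operatorname{sgn}(e\cdot\zeta)$. We use Theorem 1.1 of Lacey and Li (2006): *if $\chi$ is a Schwartz function whose Fourier transform is supported in the annulus with radii $1$ and $2$, then*
$$
\Big\|\sup_e|\mathsf H_e(\chi*F)|\Big\|_{L^{2,\infty}}\le C_\chi\|F\|_2.\tag{10}
$$
Here $L^{2,\infty}$ is weak $L^2$. By scaling, the same constant applies to every dilate of $\hat\chi$. We need only countably many directions, so (10) extends from Schwartz functions $F$ to all of $L^2$.

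**Proof of Theorem 4.1(iii).** We have $A_t=F_t(X_0,V)$, where
$$
F_t(y,v)=\int_0^t\psi(s,y+sv)\,ds .
$$
Let $\hat\psi(s,\omega)$ be the Fourier transform in the second argument. Since $\int K=1$,
$$
|\hat\psi(s,\omega)|\le C\min\{1,a|\omega|\}\,|\hat\varphi(s,\omega)|.
$$
Fourier inversion and the substitution $\omega'=s\omega$ show that
$$
\hat F_t(\omega,\omega')=2\pi|\omega|^{-1}\hat\psi(\omega'/\omega,\omega)\,\mathbf 1\{0<\omega'/\omega<t\}.
$$
Let $\tilde F$ have Fourier transform $\operatorname{sgn}(\omega)\hat F_1$. Then
$$
F_t=\tfrac12\big(F_1+\mathsf H_{(t,-1)}\tilde F\big).
$$

On the support of $\hat F_1$ we have $|\omega'|\le|\omega|$. Undoing the substitution shows that the $L^2$-norm of $\hat F_1$ over the annulus with radii $r$ and $2r$ is at most
$$
Cr^{-1/2}\min\{1,ar\}\,\|\varphi\|_2 .
$$
Over $r=2^{m/2}$, $m\in\mathbb Z$, these bounds sum to at most $C\sqrt a\,\|\varphi\|_2$.

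Choose $\chi$ with $\sum_m\hat\chi(2^{-m/2}\zeta)=1$ for $\zeta\ne0$, and apply (10) on each annulus. Weak $L^2$ admits an equivalent norm, so the resulting bounds may be added. Rational $t$ suffice by continuity, and we obtain
$$
\Big\|\sup_t|F_t|\Big\|_{L^{2,\infty}}\le C\sqrt a\,\|\varphi\|_2 .
$$

For $k\ge0$, the values of $F_t$ on $\{|z|\le2^k\}$ do not change if $\varphi$ is smoothly cut off outside $\{|x|\le C2^k\}$. After the cut-off, $\|\varphi\|_2^2\le C2^k$. Summing over dyadic shells and using the density bound gives
$$
\mathbb P\Big(\sup_t|A_t|>\lambda\Big)\le C\sum_{k\ge0}2^{-4k}\,\frac{a2^k}{\lambda^2}\le\frac{Ca}{\lambda^2}.
$$
The exponent $q'$ conjugate to $q$ is less than $2$, so $\sup_t|A_t|$ has $L^{q'}$-norm at most $C_q\sqrt a$. Finally,
$$
\Big|\int_0^1Y\,dA\Big|\le2(1+N)\sup_t|A_t|,
$$
and Hölder's inequality completes the proof. ∎

## Appendix D: Proofs of the rates

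**Proof of Theorem 4.2.** Since $p=\mathrm n(f)$, inequality (3) gives
$$
r_s(\hat p^{(n)})\le2\sum_i\int\mathbb E\Big|\frac{\mathbb F[K^+]-\mathbb F[K^-]}{G(s)}-f(s,i,x)\Big|\,dx .
$$
Apply Lemma A.1 to $K^+$ and $K^-$, for which $h=K^\pm_a*f$. This yields
$$
r_s(\hat p^{(n)})\le2b_s(a)+C(na^d)^{-1/2}\int\sqrt{|K_a|*g_s}\,dx .
$$
The last integral is bounded, by Assumption 2 and Cauchy–Schwarz with the weight $(1+|x|)^\kappa$. This proves (1). The other statements follow by integrating (1) and inserting Theorem 4.1. ∎

**Proof of Corollary 4.4.** By Theorem 4.1, the function
$$
s\mapsto\sum_{m\ge1}m^{-3}2^{m/(2H)}b_s(2^{-m})
$$
is integrable. Hence $b_s(2^{-m})=O(m^32^{-m/(2H)})$ for almost every $s$. Now apply (1). ∎

**Proof of Theorem 4.3.** We use Assouad's method; see Tsybakov (2009, Chapter 2).

*Construction.* Let
$$
b=\lfloor L\rfloor,\qquad
M=\Big\lceil\big(3C_0^{d+1}n\,b^{-Hd}\big)^{1/(1+Hd)}\Big\rceil,\qquad
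a=C_0(bM)^{-H}.
$$
Divide $[0,1)$ into $b$ equal blocks, and divide each block into $M$ equal intervals $[s_k,s_{k+1})$. Partition $\mathbb R^d$ into cubes $Q$ of side $a$, and let $Q(x)$ be the cube containing $x$. For independent uniform signs $\sigma_{k,Q}$, define for each block $l$
$$
\Gamma_l=\tfrac12\sin\Big(M^{-1/2}\sum_{k:\ s_k\text{ in block }l}\sigma_{k,Q(X_{s_k})}\Big).
$$

Given $X$, let $\xi_0,\xi_1,\dots,\xi_b$ be independent signs with means $0,\Gamma_1,\dots,\Gamma_b$. Put $Z_s=\xi_0\xi_l$ on block $l$, and $Z_t=\xi_0$ for $t\ge1$. Then $N\le b\le L$.

For $s$ in block $l$, the sign $Z_s$ is uniform and independent of $(X,\xi_l)$. The law of $(Z_s,X_s)$ therefore does not depend on $\sigma$, and
$$
\eta_\sigma(s,i,x):=(p_1-p_{-1})(s,i,x)=i\,\mathbb E[\Gamma_l\mid X_s=x].
$$
We use the same regular conditional distribution of $X$ given $X_s$ for all $\sigma$.

*Flipping one sign.* Let $\sigma'$ be obtained from $\sigma$ by flipping $\sigma_{k,Q}$. This changes a single $\Gamma_l$, by at most $M^{-1/2}\mathbf 1\{X_{s_k}\in Q\}$. By (6), the Kullback–Leibler divergence between the uncensored samples is at most
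$$
\frac{4nC_0a^d}{3M}\le\frac49 .
$$
Their total variation distance is thus at most $1/2$. For $\hat\eta=\hat p_1-\hat p_{-1}$, it follows that at each point $(s,i,x)$,
$$
\mathbb E_\sigma|\hat\eta-\eta_\sigma|+\mathbb E_{\sigma'}|\hat\eta-\eta_{\sigma'}|\ge\tfrac12|\eta_\sigma-\eta_{\sigma'}|.
$$
Writing $\operatorname{Av}$ for the average over $\sigma$, we conclude that
$$
\operatorname{Av}\mathbb E_\sigma|\hat\eta-\eta_\sigma|\ge\tfrac12\big|\operatorname{Av}(\sigma_{k,Q}\,\eta_\sigma)\big|.\tag{11}
$$

*The effect of one sign.* Let $s\in[s_k,s_{k+1})$ lie in block $l$. The sum defining $\Gamma_l$ contains $M$ distinct signs. By the addition formula for the sine,
$$
\operatorname{Av}(\sigma_{k,Q}\Gamma_l)=\tfrac12\sin(M^{-1/2})\cos^{M-1}(M^{-1/2})\,\mathbf 1\{X_{s_k}\in Q\}.
$$
The coefficient is at least $\frac15M^{-1/2}$. Indeed, $\sin y\ge5y/6$ on $[0,1]$, and
$$
\cos^{M-1}(M^{-1/2})\ge\Big(1-\frac1{2M}\Big)^{M-1}\ge\frac12 .
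$$

At each $x$, choose the best cube $Q$ in (11). At most $3^d$ cubes contain a point within distance $a$ of $x$, so
$$
\operatorname{Av}\mathbb E_\sigma|\hat\eta-\eta_\sigma|(s,i,x)\ge\frac{3^{-d}}{10\sqrt M}\,\mathbb P\big(|X_{s_k}-X_s|\le a\mid X_s=x\big).
$$
Integrate over $(s,Z_s,X_s)$, using (2) and $|\hat\eta-\eta_\sigma|\le|\hat p-p|$. The average risk is then at least $3^{-d}/(20\sqrt M)$. By the choice of $M$, this is at least $c\min\{1,\rho(n,L)\}$. ∎
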